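\documentclass[10pt,a4paper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks,linkcolor=blue]{hyperref}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\hB}{\widehat{B}}
\newcommand{\hV}{\widehat{V}}
\newcommand{\hQ}{\widehat{Q}}
\newcommand{\kl}{\mathrm{kl}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Recursive Entropic Risk with a Generative Model:\\ Short Proofs of the Sample Complexity Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider finite discounted MDPs under the recursive entropic risk measure (ERM) with parameter $\beta\neq0$, sampled through a generative model. Mortensen and Talebi gave upper and lower bounds, exponential in $|\beta|/(1-\gamma)$, on the number of samples needed for value learning and for policy learning. We derive these bounds from three short lemmas. The only statistical result we quote is Hoeffding's inequality. The simpler proofs also give more. The upper bounds have the optimal exponential factor at every accuracy, policy learning costs the same as value learning up to a constant, and the lower bounds are nontrivial for every $\beta$. One branch of the original policy-learning upper bound is false for very small $\gamma$, and we prove it in corrected form.
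\end{abstract}

\section{Introduction}

An agent in reinforcement learning (RL) may care about the spread of its rewards as well as their mean. One way to model this is to replace the expectation in each Bellman backup by the entropic risk measure. This recursive criterion still admits dynamic programming, but it is harder to learn, because a very unlikely transition can have a large effect on the value.

Mortensen and Talebi \cite{MT} quantified the difficulty for MDPs with $S$ states, $A$ actions and discount factor $\gamma$, given a generative model. Their main result has four parts. Theorems 1 and 2 of \cite{MT} bound the samples that a plug-in algorithm, MB-RS-QVI, needs to find an $\varepsilon$-accurate $Q$-function or an $\varepsilon$-optimal policy. Theorems 3 and 4 give lower bounds for every algorithm. We give simpler proofs of all four, under the same numbering. Throughout,
\begin{equation}\label{eq:constants}
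H=\frac1{1-\gamma},\qquad K=e^{|\beta|H},\qquad L=\frac{K-1}{|\beta|},\qquad \sigma=\frac{L}{\max\{2,\sqrt K\}}.
\end{equation}

\subsection{Main Contributions and Paper Organization}

The argument consists of three lemmas.
\begin{itemize}
\item Lemma \ref{lem:conc} shows that the empirical ERM of a fixed vector has sub-Gaussian tails at scale $\sigma$. It replaces the four-case simulation lemma and the concentration lemma of \cite{MT}. It also replaces the variance analysis of the later refinement \cite{BMT}, along with its lower-order terms.
\item Lemma \ref{lem:transfer} transfers a Bellman inequality from the empirical model to the true one through one auxiliary fixed point. It replaces both policy-learning arguments of \cite{MT}, namely a union bound over all policies and a lemma on the loss of greedy policies.
\item Lemma \ref{lem:coins} is a lower bound for identifying biased coins, proved by averaging and convexity. It gives both lower bounds, for adaptive algorithms. It replaces the pointwise likelihood-ratio estimates, the concentration event and the two conditional-independence arguments of \cite{MT}.
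\end{itemize}
No lemma of \cite{MT} or \cite{BMT} is assumed. Table \ref{tab} compares the rates. Remarks \ref{rem:value}--\ref{rem:false} compare the statements, constants included.

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
& Upper bound (value) & Upper bound (policy) & Lower bound (both)\\
\midrule
\cite{MT} & $H^2L^2$ & $\min\{S,H^2\}\,H^2L^2$ & $(K-3)/\beta^2$\\
\cite{BMT}, small $\varepsilon$ & $H^2L^2/K$ & $\min\{S,H^2\}\,H^2L^2/K$ & \\
This paper & $H^2L^2/K$ & $H^2L^2/K$ & $L^2/K$\\
\bottomrule
\end{tabular}
\caption{Sample complexity in units of $SA\gamma^2/\varepsilon^2$, omitting constants and logarithms.}
\label{tab}
\end{table}

Section \ref{sec:related} discusses earlier work. Sections \ref{sec:background} and \ref{sec:algorithm} describe the setting and the algorithm. The upper bounds are stated in Section \ref{sec:upper} and proved in Section \ref{sec:proofs}, and the lower bounds are stated in Section \ref{sec:lower}. Two short appendices contain the remaining proofs.

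\section{Related Work}\label{sec:related}

\paragraph{Risk-neutral discounted RL.}
Azar, Munos and Kappen \cite{AMK} obtained the rate $SAH^3/\varepsilon^2$, up to logarithms, for the plug-in method. The main obstacle in policy learning is that the empirical optimal value depends on the samples. Agarwal, Kakade and Yang \cite{AKY} removed this dependence by making one state absorbing and covering its possible values with a net. Zurek and Chen \cite{ZC} replaced the net by two endpoints, using the monotonicity of a scalar Bellman residual. The idea behind Lemma \ref{lem:transfer} belongs to these two papers. Our version is one-sided, defines the single comparison vector directly as a fixed point, and allows nonlinear backups.

\paragraph{Risk-sensitive RL.}
The algorithm and the family of hard MDPs used here are from \cite{MT}. Its authors later treated optimized certainty equivalents \cite{OCE}, which include the ERM with $\beta>0$, using a simulation lemma and a discretization. Bahrami, Mortensen and Talebi \cite{BMT} first reduced the exponential factor in the upper bounds from $K^2$ to $K$. They combine the standard contraction estimate (\ref{eq:value}), which we also use, with the Bernstein and Bhatia--Davis inequalities. Their policy bound keeps the factor $\min\{S,H^2\}$. Essakine and Vernade \cite{EV} obtained the analogous exponential factor for finite horizons.

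\paragraph{Lower bounds for noisy queries.}
The use of a known reference action comes from bandit lower bounds \cite{MaT} and also appears in \cite{MT}. To get a factor $\log(SA/\delta)$, \cite{MT} follows the approach of \cite{AMK}. Zurek and Chen \cite{ZC} report gaps in the proof in \cite{AMK}, and prove a risk-neutral bound for nonadaptive sampling. We draw instead on the $\Omega(n\log n)$ bounds for noisy decision trees \cite{FRPU,RS,EP}. Averaging over inputs and comparing an input with all its neighbors are ideas from that literature.

\section{Background}\label{sec:background}

\paragraph{Notations.}
We write $\|\cdot\|$ for the max-norm. Inequalities between vectors are coordinatewise. For $p,q\in(0,1)$, let $\kl(q,p)=q\log\frac qp+(1-q)\log\frac{1-q}{1-p}$.

\subsection{Discounted MDPs with Entropic Risk}

An MDP has finite state and action sets $\cS$ and $\cA$, transition laws $P_{s,a}$, known rewards $R(s,a)\in[0,1]$, a discount factor $\gamma\in(0,1)$ and a risk parameter $\beta\ne0$. The agent is risk-averse if $\beta>0$ and risk-seeking if $\beta<0$. The \emph{backup} of $v\in\R^{\cS}$ is
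\[
Bv(s,a)=R(s,a)-\frac\gamma\beta\log\sum_{s'}P_{s,a}(s')e^{-\beta v(s')}.
\]
For either sign of $\beta$, the map $B$ is monotone, and $B(v+c)=Bv+\gamma c$ for every constant $c\in\R$. Hence
\begin{equation}\label{eq:mono}
v\le w+c\quad\Longrightarrow\quad Bv\le Bw+\gamma c.
\end{equation}
In particular $\|Bv-Bw\|\le\gamma\|v-w\|$. Since $B0=R$ and $1+\gamma H=H$, we also have $0\le Bv\le H$ whenever $0\le v\le H$.

\subsection{Value Function and Q-function}

By the contraction principle, the Bellman equations
\[
V^\pi(s)=BV^\pi(s,\pi(s)),\qquad V^*(s)=\max_aBV^*(s,a)
\]
have unique solutions, and these lie in $[0,H]^{\cS}$. They are the value of the policy $\pi:\cS\to\cA$ and the optimal value. Iterating both equations from $0$ shows that $V^\pi\le V^*$. The optimal $Q$-function is $Q^*=BV^*$.

\subsection{Learning Performance}

A call to the generative model at $(s,a)$ returns a fresh sample from $P_{s,a}$. An algorithm makes at most $T$ calls, which it may choose adaptively and at random. In \emph{value learning} it must return $Q$ with $\|Q^*-Q\|\le\varepsilon$. In \emph{policy learning} it must return $\pi:\cS\to\cA$ with $\|V^*-V^\pi\|\le\varepsilon$. It may fail with probability at most $\delta$.

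\section{Model-Based ERM Q-Value Iteration}\label{sec:algorithm}

MB-RS-QVI \cite{MT} draws $N\ge1$ samples at each state-action pair, so $T=NSA$. Let $\widehat P_{s,a}$ be the empirical laws and $\hB$ the corresponding backup, which also satisfies (\ref{eq:mono}). Starting from $Q_0=0$, the algorithm iterates
\[
Q_{j+1}=\hB\big(\max_aQ_j(\cdot,a)\big).
\]
It returns $Q_k$ and a policy $\pi_k$ such that $\pi_k(s)$ maximizes $Q_k(s,\cdot)$, with ties broken arbitrarily.

Let $\hV$ and $\hQ=\hB\hV$ be the optimal value and $Q$-function of the empirical MDP. Contraction gives the first inequality below, and the second follows because $\pi_k$ is greedy:
\begin{equation}\label{eq:iter}
\|Q_k-\hQ\|\le\gamma^kH,\qquad \hV(s)\le\hB\hV(s,\pi_k(s))+2\gamma^kH\quad\text{for all }s.
\end{equation}

\section{Sample Complexity Analysis of MB-RS-QVI}\label{sec:upper}

The next two theorems hold for every MDP and all $\varepsilon>0$ and $\delta\in(0,1)$.

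\begin{theorem}[Sample complexity, value learning]\label{thm:value}
With probability at least $1-\delta$,
\[
\|Q^*-Q_k\|\le\gamma H\sigma\sqrt{\frac{2\log(2SA/\delta)}N}+\gamma^kH.
\]
The right side is at most $\varepsilon$ if $\gamma^kH\le\varepsilon/4$ and
\[
T\ge\frac{4SA\gamma^2H^2\sigma^2}{\varepsilon^2}\log\frac{2SA}\delta.
\]
\end{theorem}

\begin{theorem}[Sample complexity, policy learning]\label{thm:policy}
With probability at least $1-\delta$,
\[
\|V^*-V^{\pi_k}\|\le2\gamma H\sigma\sqrt{\frac{2\log(3SA/\delta)}N}+2\gamma^kH^2.
\]
The right side is at most $\varepsilon$ if $\gamma^kH^2\le\varepsilon/6$ and
\[
T\ge\frac{18SA\gamma^2H^2\sigma^2}{\varepsilon^2}\log\frac{3SA}\delta.
\]
\end{theorem}

The bound $\sigma^2\le L^2/K$ gives the rates in Table \ref{tab}. The bound $\sigma^2\le L^2/4$ gives the constants of \cite{MT}, where $k$ is likewise taken large enough.

\begin{remark}\label{rem:value}
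Theorem 1 of \cite{MT} assumes $T\ge2SA\gamma^2H^2L^2\varepsilon^{-2}\log(SA/\delta)$. If $S\ge2$, then $\log(2SA/\delta)\le2\log(SA/\delta)$, so our condition holds. If $S=1$, then $\widehat P=P$ and (\ref{eq:iter}) suffices.
\end{remark}

\begin{remark}\label{rem:policy}
Theorem 2 of \cite{MT} assumes
\begin{equation}\label{eq:printed}
T\ge\frac{9SA\gamma^2H^2L^2}{\varepsilon^2}\min\Big\{\gamma^2H^2\log\frac{4SA}\delta,\ \log\frac{4SA|\Pi|}\delta\Big\},
\end{equation}
where $\Pi$ is the set of stationary deterministic policies. This implies our condition whenever $\gamma^2H^2\ge\frac12$, that is, $\gamma\ge\sqrt2-1$. It implies our condition for every $\gamma$ once the factor $\gamma^2H^2$ inside the minimum is replaced by $\max\{\gamma^2H^2,\frac12\}$. Some such correction is necessary, by Remark \ref{rem:false}. The sample size displayed for this branch within the proof in \cite{MT} is $8SA\gamma^2H^4L^2\varepsilon^{-2}\log(2SA/\delta)$, and it satisfies our condition for every $\gamma$.
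\end{remark}

\section{Proofs: Sample Complexity Upper Bounds}\label{sec:proofs}

For $\ell>0$, put $\eta=\gamma\sigma\sqrt{2\ell/N}$. We use two lemmas, both proved in Appendix \ref{app:upper}. The first concerns a fixed vector, and the second the random vector $\hV$.

\begin{lemma}[Concentration of one backup]\label{lem:conc}
Fix $(s,a)$ and $v\in[0,H]^{\cS}$. Each of the events $\hB v(s,a)>Bv(s,a)+\eta$ and $\hB v(s,a)<Bv(s,a)-\eta$ has probability at most $e^{-\ell}$.
\end{lemma}

\begin{lemma}[Transfer to the true model]\label{lem:transfer}
Fix $(s,a)$ and $\kappa\ge0$. With probability at least $1-e^{-\ell}$,
\[
\hV(s)\le\hB\hV(s,a)+\kappa\quad\Longrightarrow\quad\hV(s)\le B\hV(s,a)+\kappa+\eta.
\]
\end{lemma}

\subsection{Proof of Theorem \ref{thm:value}}

By Lemma \ref{lem:conc}, $\|\hB V^*-BV^*\|\le\eta$ except with probability $2SAe^{-\ell}$. In that case
\begin{equation}\label{eq:value}
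\|\hQ-Q^*\|\le\|\hB\hV-\hB V^*\|+\eta\le\gamma\|\hQ-Q^*\|+\eta,
\qquad\text{so}\qquad\|\hQ-Q^*\|\le H\eta.
\end{equation}
Take $\ell=\log(2SA/\delta)$ and add the first bound in (\ref{eq:iter}). Under the stated conditions on $T$ and $k$, the error is at most $\varepsilon/\sqrt2+\varepsilon/4<\varepsilon$.\qed

\subsection{Proof of Theorem \ref{thm:policy}}

Take $\ell=\log(3SA/\delta)$ and $\kappa=2\gamma^kH$. With probability at least $1-\delta$, (\ref{eq:value}) holds and the implication of Lemma \ref{lem:transfer} holds at every pair. By (\ref{eq:iter}), its premise is true at each $(s,\pi_k(s))$. Let $c=\max_s(\hV(s)-V^{\pi_k}(s))$. Using (\ref{eq:mono}), we get for every $s$
\[
\hV(s)\le B\hV(s,\pi_k(s))+\kappa+\eta\le V^{\pi_k}(s)+\gamma c+\kappa+\eta.
\]
Thus $c\le H(\kappa+\eta)$. Since $V^*\le\hV+H\eta$ by (\ref{eq:value}), we conclude that $0\le V^*-V^{\pi_k}\le2H\eta+H\kappa$. Under the stated conditions, this is at most $2\varepsilon/3+\varepsilon/3$.\qed

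\section{Sample Complexity Lower Bounds}\label{sec:lower}

Fix $\gamma\in(0,1)$, $\beta\neq0$, $S\ge3$, $\delta\in(0,\frac14)$ and
\begin{equation}\label{eq:range}
0<\varepsilon\le\frac{\gamma L}{12K}=\frac{\gamma}{12|\beta|}\big(1-e^{-|\beta|/(1-\gamma)}\big).
\end{equation}

\begin{theorem}[Lower bound for value learning]\label{thm:lowvalue}
Suppose an algorithm returns $Q$ after at most
\[
T\le\frac{SA\gamma^2L^2}{288K\varepsilon^2}\log\frac{SA}{12\delta}
\]
calls. Then $\P(\|Q^*-Q\|>\varepsilon)>\delta$ on some MDP with $S$ states and $A$ actions.
\end{theorem}

\begin{theorem}[Lower bound for policy learning]\label{thm:lowpolicy}
Let $A\ge2$. Suppose an algorithm returns $\pi$ after at most
\[
T\le\frac{SA\gamma^2L^2}{576K\varepsilon^2}\log\frac{S}{12\delta}
\]
calls. Then $\P(\|V^*-V^\pi\|>\varepsilon)>\delta$ on some MDP with $S$ states and $A$ actions.
\end{theorem}

The proofs are in Appendix \ref{app:lower}. Each unknown transition is a coin with one of two nearby biases of order $1/K$, and a correct output reveals the bias of every coin.

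\begin{remark}\label{rem:lower}
Both logarithms are positive, and $L^2/K=(K-2+1/K)/\beta^2>(K-3)/\beta^2$. The range (\ref{eq:range}) contains the ranges in \cite{MT}, which have $40$ and $50$ in place of $12$. Hence Theorems 3 and 4 of \cite{MT} follow, with their constants equal to $c_1=576$ and $c_2=12$. The conditions $S\ge3$ and, for policies, $A\ge2$ are implicit in the constructions there. Unlike the original bounds, ours remain positive when $K\le3$.
\end{remark}

\begin{remark}\label{rem:false}
Fix $S\ge3$, $A\ge2$, $\beta$ and $\delta<\frac14$. The ratio of the first branch of (\ref{eq:printed}) to the threshold in Theorem \ref{thm:lowpolicy} does not depend on $\varepsilon$, and is $O(\gamma^2)$ as $\gamma\to0$. Choose $\gamma$ so that it is below $\frac12$. For small $\varepsilon$, some multiple $T$ of $SA$ then satisfies both (\ref{eq:printed}) and the hypothesis of Theorem \ref{thm:lowpolicy}. So no algorithm achieves the uncorrected bound (\ref{eq:printed}) for all $\gamma$.
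\end{remark}

\section{Concluding Remarks}

Beyond the comparison property (\ref{eq:mono}), the form of the ERM enters only twice: in Lemma \ref{lem:conc} and in the derivative (\ref{eq:slope}). The upper-bound argument therefore applies to any normalized, monotone, translation-equivariant risk functional that has a one-step concentration bound. For both learning problems, the upper and lower bounds now differ by a factor of order $H^2$, up to logarithms. We do not close this gap.

\appendix

\section{Analysis of MB-RS-QVI: Remaining Proofs}\label{app:upper}

\subsection{Proof of Lemma \ref{lem:conc}}

We use Hoeffding's inequality \cite[Theorem 1]{Hoe}. Let $\bar X$ be the average of $N$ i.i.d.\ variables in $[0,1]$ with mean $p\in(0,1)$. Then $e^{-N\kl(q,p)}$ bounds $\P(\bar X\ge q)$ for $q\in(p,1)$, and bounds $\P(\bar X\le q)$ for $q\in(0,p)$.

For $s'\sim P_{s,a}$, the variable $Y=e^{\max\{\beta,0\}H-\beta v(s')}$ lies in $[1,K]$. Let $\mu$ be its mean and $\bar Y$ its sample average. Then $\hB v(s,a)-Bv(s,a)=-\frac\gamma\beta\log(\bar Y/\mu)$. With $u=|\beta|\eta/\gamma$, the two events are therefore $\bar Y>\mu e^u$ and $\bar Y<\mu e^{-u}$, in some order.

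Fix one of them and let $\nu=\mu e^{\pm u}$ be its threshold. The event has probability zero unless $\mu,\nu\in(1,K)$. In that case put $p=\frac{\mu-1}{K-1}$ and $q=\frac{\nu-1}{K-1}$. Taylor's theorem gives $\kl(q,p)=\frac{(q-p)^2}{2x(1-x)}$ for some $x$ between $p$ and $q$. Now
\[
4x(1-x)\le1\le\mu\nu,\qquad Kx(1-x)\le1+(K-1)x\le\max\{\mu,\nu\}\le\mu\nu.
\]
Also $(\nu-\mu)^2/(\mu\nu)=4\sinh^2(u/2)\ge u^2$. Therefore
\[
\kl(q,p)\ge\frac{\max\{4,K\}}{2(K-1)^2}\cdot\frac{(\nu-\mu)^2}{\mu\nu}\ge\frac{u^2}{2\beta^2\sigma^2}=\frac\ell N.
\]
Hoeffding's inequality for $(Y-1)/(K-1)$ completes the proof.\qed

\subsection{Proof of Lemma \ref{lem:transfer}}

We compare $\hV$ with the vector that uses the true backup, plus a bonus, at the single state $s$. Let $w\in[0,H]^{\cS}$ solve
\[
w(s)=\min\{H,\ Bw(s,a)+\kappa+\eta\},\qquad w(s')=\max_{a'}\hB w(s',a')\quad(s'\ne s).
\]
The right sides define a $\gamma$-contraction of $[0,H]^{\cS}$, so $w$ exists and is unique. It depends only on the samples drawn at states other than $s$. Conditioning on these, Lemma \ref{lem:conc} gives $\hB w(s,a)\le Bw(s,a)+\eta$ with probability at least $1-e^{-\ell}$. Assume this inequality and the premise of the lemma, and put $d=\|w-\hV\|$.

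At each $s'\ne s$, the vectors $w$ and $\hV$ satisfy the same equation, so $|w(s')-\hV(s')|\le\gamma d$. At $s$,
\[
\hV(s)\le\hB w(s,a)+\gamma d+\kappa\le Bw(s,a)+\kappa+\eta+\gamma d.
\]
Together with $\hV(s)\le H$, this gives $\hV(s)-w(s)\le\gamma d$. Since $\gamma<1$, the norm $d$ must equal the one remaining difference, $w(s)-\hV(s)$; this is also true if $d=0$. Finally, $Bw\le B\hV+\gamma d$ by (\ref{eq:mono}), so
\[
\hV(s)=w(s)-d\le Bw(s,a)+\kappa+\eta-d\le B\hV(s,a)+\kappa+\eta,
\]
as claimed.\qed

\section{Proofs of Lower Bounds}\label{app:lower}

\subsection{Identifying Marked Coins}

Consider $m$ boxes with $J$ coins in each, where $m,J\ge1$. A \emph{configuration} marks at most one coin per box. Marked coins show heads with probability $q$ and the others with probability $p$, where $p,q\in(0,1)$ are distinct. Put $\chi=\frac{(q-p)^2}{q(1-q)}$.

\begin{lemma}\label{lem:coins}
Let $\delta\in(0,\frac14)$. Suppose an adaptive randomized algorithm makes at most $T$ tosses and, under every configuration, outputs that configuration with probability at least $1-\delta$. Then
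\[
T>\frac{mJ}{2\chi}\log\frac m{4\delta}.
\]
\end{lemma}

\begin{proof}
Let $z=\lceil m/2\rceil$ and $n=zJ$. Draw $\theta$ uniformly from the configurations with exactly $z$ unmarked boxes. Draw $i$ uniformly from the $n$ coins in those boxes, and mark it to obtain $\theta^i$. Given $\theta^i$, the configuration $\theta$ is uniform over the $m-z+1\ge m/2$ ways of erasing one mark. Under $\theta^i$ these are distinct wrong answers, so their total probability is at most $\delta$. The average of $\P_{\theta^i}(\text{output}=\theta)$ is thus at most $2\delta/m$. We may therefore fix $\theta$ so that the event $F=\{\text{output}=\theta\}$ satisfies
\[
\frac1n\sum_i\P_{\theta^i}(F)\le\frac{2\delta}m.
\]

The next coin to be tossed is determined by the algorithm's random seed and the earlier outcomes. So the likelihood ratio $Z_i=d\P_{\theta^i}/d\P_\theta$ of a run is a product over the tosses of coin $i$, with a factor $\frac qp$ for heads and $\frac{1-q}{1-p}$ for tails. Let $\Lambda=\prod_iZ_i^{-1}$. Under $\theta$, a toss of any of these $n$ coins multiplies $\Lambda$ by a factor whose mean, given the past, is
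\[
\frac{p^2}q+\frac{(1-p)^2}{1-q}=1+\chi.
\]
Other tosses leave $\Lambda$ unchanged. Hence $\E_\theta\Lambda\le(1+\chi)^T\le e^{\chi T}$, however the tosses are allocated. The AM--GM, Cauchy--Schwarz and Jensen inequalities, in that order, give
\[
\frac{2\delta}m\ge\E_\theta\Big[\mathbf 1_F\,\frac1n\sum_iZ_i\Big]
\ge\E_\theta\big[\mathbf 1_F\,\Lambda^{-1/n}\big]
\ge\frac{\P_\theta(F)^2}{\E_\theta[\Lambda^{1/n}]}
\ge\frac{(3/4)^2}{(\E_\theta\Lambda)^{1/n}}
>\frac12e^{-\chi T/n}.
\]
Rearrange and use $n\ge mJ/2$.
\end{proof}

\subsection{Lower Bound for Value Learning}

As in \cite{MT}, take two absorbing states $s^G$ and $s^B$ with rewards $1$ and $0$, and hence values $H$ and $0$. In each of the other $S-2$ states, which we call \emph{ordinary}, every action has reward $0$ and leads to $s^G$ or $s^B$. Regard this transition as a coin toss, where heads means $s^G$ if $\beta<0$ and $s^B$ if $\beta>0$. An action with heads probability $x$ has $Q$-value
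\begin{equation}\label{eq:slope}
g(x)=\gamma H\,\mathbf 1_{\{\beta>0\}}-\frac\gamma\beta\log\big(1+(K-1)x\big),
\qquad\text{so}\qquad|g'(x)|=\frac{\gamma L}{1+(K-1)x}.
\end{equation}
Let $p$ and $q$ be the numbers $\frac1{4K}$ and $\frac1{4K}+\frac{3\varepsilon}{\gamma L}$, named so that $g(q)>g(p)$. By (\ref{eq:range}), both lie in $[\frac1{4K},\frac1{2K}]$. On this interval $|g'(x)|>\frac23\gamma L$ and $x(1-x)\ge\frac3{16K}$. Therefore
\begin{equation}\label{eq:gap}
g(q)-g(p)>2\varepsilon,\qquad\frac1{2\chi}\ge\frac{\gamma^2L^2}{96K\varepsilon^2}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:lowvalue}]
Make each ordinary state-action pair a box with one coin, so $J=1$ and $m=(S-2)A\ge SA/3$. Calls at the absorbing states can be simulated without a toss. By (\ref{eq:gap}), any $Q$ with $\|Q^*-Q\|\le\varepsilon$ determines the configuration. If the algorithm failed with probability at most $\delta$ on all these MDPs, Lemma \ref{lem:coins} would give $T>\frac{SA\gamma^2L^2}{288K\varepsilon^2}\log\frac{SA}{12\delta}$, a contradiction.
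\end{proof}

\subsection{Lower Bound for Policy Learning}

\begin{proof}[Proof of Theorem \ref{thm:lowpolicy}]
Use the same $p$ and $q$. Make each ordinary state a box, with $J=A-1$ of its actions as coins. Then $m=S-2\ge S/3$ and $mJ\ge SA/6$. Give the remaining action $a_0$ a fixed heads probability $x_0$ with $g(x_0)=\frac12(g(p)+g(q))$, which exists by continuity. Calls to $a_0$ have a known law and can be simulated without a toss.

By (\ref{eq:gap}), a marked action beats every other action in its state by more than $\varepsilon$. In a state with no mark, $a_0$ does so. Since $V^\pi(s)=Q^*(s,\pi(s))$ in these MDPs, any $\varepsilon$-optimal policy determines the configuration. If the algorithm failed with probability at most $\delta$ on all these MDPs, Lemma \ref{lem:coins} would give $T>\frac{SA\gamma^2L^2}{576K\varepsilon^2}\log\frac S{12\delta}$, a contradiction.
\end{proof}

\end{document}
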